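# No Fast Terminator: Nearly Exponential Lower Bounds for Variable Fixing and Branch-and-Cut on Gaussian Chance Constrained Programs

Claude

*Autonomous unpublished manuscript*

Exact methods for chance constrained programs combine linear programming (LP) bounds with variable fixing, big-M strengthening, cutting planes and branching. We prove an unconditional lower bound that covers all such combinations, provided that their disjunctions involve only the scenario variables. The instances have one linear chance constraint, $n$ continuous variables, a fixed risk level below $1/2$, and $N$ Gaussian scenarios, with $n\log^{50}n\le N\le \operatorname{poly}(n)$.

In a centered model the optimal value is $O(\sqrt n)$. Yet with high probability, certifying a bound of $n/\operatorname{polylog}n$ takes $\exp(n/\operatorname{polylog}n)$ steps, even with the best valid big-M coefficients. In a continuous knapsack model, regular or robust under a type $\infty$-Wasserstein ambiguity set, the same effort is needed to certify optimality. For regular programs the exponent is tight up to logarithmic factors, and the simplest variable fixing cuts attain it. The proof maintains a convex set of large Gaussian measure on which every derived inequality follows from few scenarios.

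*Key words*: Chance Constraint; Variable Fixing; Branch-and-Cut; Proof Complexity

---

## 1. Introduction

A chance constrained program with scenarios $\xi^1,\dots,\xi^N\in\mathbb R^n$, risk parameter $\varepsilon$ and convex domain $\mathcal X$ reads

$$v^*=\max_{x\in\mathcal X}\Big\{c^\top x:\ \sum_{j\in[N]}\mathbb I\{\theta\|x\|+x^\top\xi^j\le b\}\ge N-\lfloor N\varepsilon\rfloor\Big\}.\tag{CCP}$$

We call the $j$th inequality inside the sum *row $j$*. The case $\theta=0$ is the regular program. The case $\theta>0$ is its distributionally robust counterpart under a Euclidean type $\infty$-Wasserstein ambiguity set. With $\mathcal Z=\{z\in\{0,1\}^N:\sum_jz_j\ge N-\lfloor N\varepsilon\rfloor\}$, the big-M formulation is

$$\max_{x\in\mathcal X,\ z\in\mathcal Z}\big\{c^\top x:\ \theta\|x\|+x^\top\xi^j\le b+M_j(1-z_j),\ \forall j\in[N]\big\}.\tag{1}$$

The coefficients $M_j$ are *valid* if (1) cuts off no feasible point of (CCP).

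Jiang and Xie (2023) solve (1) by probing. They restrict some of the $z_j$, bound the restricted problem, and turn a comparison with an incumbent into a cut. This closes their instances with $n=50$. However, their analysis of the single-scenario rule indicates that it fixes fewer variables as $n$ grows. Could deeper probing, better coefficients or stronger cuts remove this dependence on the dimension? We show that on Gaussian data they cannot.

### 1.1. Relevant Literature of Exact Methods for Chance Constrained Programs

Formulation (1) has been strengthened by mixing inequalities (Luedtke et al. 2010, Luedtke 2014), smaller big-M coefficients (Qiu et al. 2014, Song et al. 2014), nonanticipative dual bounds (Ahmed et al. 2017), quantile cuts (Xie and Ahmed 2018) and variable fixing (Jiang and Xie 2023). These devices reinforce each other, since a fixed variable lowers a coefficient and a lower coefficient fixes further variables. A lower bound for one device therefore says little about their combination.

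### 1.2. Relevant Literature of Lower Bounds for Branch-and-Cut

Chvátal (1980) proved an exponential lower bound for variable branching on random knapsacks with large coefficients. Dash (2010) proved one for split cuts on a constructed instance, using interpolation.

For branching on general disjunctions, Dadush and Tiwari (2020) treated the cross-polytope and a compact mixed-integer formulation of it, without cuts in the continuous variables. Dey et al. (2023) covered further polytopes with exponentially many constraints, including a Gaussian perturbation of the cross-polytope. Gläser and Pfetsch (2024) obtained stretched-exponential bounds for compact pure integer systems, namely clique-coloring formulas and random formulas of logarithmic width.

Our instances are compact, random and mixed-integer. Cuts may involve the continuous variables and may be reused freely. The bound also holds for certifying a very coarse approximation.

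The proof follows the outline of the approximation method of Razborov (1985): each line of a derivation is replaced by a simple one, at a small cost in measure. The replacement step is new and rests on Gaussian convex geometry. It uses a set-pair count in the manner of Bollobás (1965), sections through a barycenter as in Dadush et al. (2019), and a comparison theorem of Bizeul and Klartag (2025).

### 1.3. Summary of Contributions

(i) We describe one proof system that contains LP-based variable fixing, coefficient strengthening, split and mixing cuts, and arbitrary branching on $z$.

(ii) We prove that it needs $\exp(n/\operatorname{polylog}n)$ steps on two Gaussian models with polynomially many scenarios (Theorem 1). In the first model, it needs this many to come within a factor $\sqrt n/\operatorname{polylog}n$ of the optimum.

(iii) We derive this from a deterministic criterion based on restricted isometry (Theorem 2).

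(iv) For $\theta=0$ and a polytope $\mathcal X$, we show that the cuts of Jiang and Xie (2023) alone finish within $2(N+1)^{n+1}$ steps. For $\varepsilon\le1/10$ and $N\ge n^{11}$, we also show that a polynomial-time moment test certifies a constant-factor bound in the first model. So the lower bound reflects a weakness of the method and not the hardness of that task.

The results are asymptotic, and the logarithmic exponents are large and not optimized. They give no numerical bound for $n=50$.

**Organization.** Section 2 defines the proof system and states the main theorem. Sections 3–5 prove the deterministic criterion. Section 6 gives the upper bounds, and Section 7 concludes.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\mathbf e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\ell=\log N$. The standard Gaussian measure of the Euclidean space at hand is $\gamma$. Constants $C$ may change from line to line and depend only on parameters declared fixed.

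## 2. Variable Fixing and Branch-and-Cut as One Proof System

### 2.1. LP-Based Procedures

Fix a target $v$ and a group size $w\ge1$. To prove $v^*<v$, a solver may assume that $x$ lies in

$$\mathcal X_v=\{x\in\mathcal X:\ c^\top x\ge v,\ \ \theta\|x\|+x^\top\xi^j\le b+M_j,\ \forall j\in[N]\}.$$

A *base inequality* is a linear inequality in $(x,z)$ that holds at every point of $\mathcal X_v\times\mathcal Z$ satisfying some chosen set of at most $w$ big-M constraints. All base inequalities are available at no cost.

DEFINITION 1. An *LP-based procedure* records linear inequalities in $(x,z)$, each with a *scope* $Z\subseteq\mathcal Z$, by steps of two kinds.

- **LP step.** Choose any scope $Z$. Form a finite system from base inequalities, inequalities in $z$ alone that hold on $Z$, and recorded inequalities whose scope contains $Z$. Record, with scope $Z$, any inequality that this system implies over $\mathbb R^{n+N}$.
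- **Merge step.** Record an inequality with scope $Z$ if, for each fixed $z\in Z$, it either holds on $\mathcal X_v$ or is implied there by one recorded inequality whose scope contains $z$.

The procedure *proves* $v^*<v$ when it records $0\le-1$ with scope $\mathcal Z$.

For $\theta=0$, the usual tools fit this definition as follows. For $\theta>0$, conic constraints enter through linear outer approximations of any finite size.

(i) A node of a branching tree is a scope, whatever disjunctions on $z$ define it. Closing the tree is one merge step.

(ii) A split cut costs two LP steps and a merge. This includes Gomory mixed-integer, mixed-integer rounding and lift-and-project cuts, whether local or global.

(iii) The optimality cut $\sum_{j\in\mathcal S_0}z_j+\sum_{j\in\mathcal S_1}(1-z_j)\ge1$ of Jiang and Xie (2023) costs one LP step and a merge when it comes from an infeasible restricted relaxation. The feasibility form of their restricted dual bound projects onto base inequalities with $w=1$.

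(iv) A quantile big-M coefficient, a quantile cut or a mixing inequality costs $N$ LP steps, with scopes $\{z_j=1\}$, and a merge. These steps may use earlier cuts and the objective cutoff, and may be iterated.

The definition excludes branching on $x$, imposing the reverse of row $j$ when $z_j=0$, dominance arguments and semidefinite bounds.

### 2.2. Certificates

For each fixed $z$, problem (1) is convex and easy. What limits a procedure is that one list of coefficient vectors for $x$ must serve every $z$.

DEFINITION 2. A *certificate* of length $L$ is a list $\alpha_1,\dots,\alpha_L\in\mathbb R^n$, with $\alpha_L=0$, that has the following property. For every $z\in\mathcal Z$ there are $\beta_1,\dots,\beta_L\in\mathbb R\cup\{+\infty\}$, with $\beta_L<0$, such that each inequality $\alpha_i^\top x\le\beta_i$ is implied on $\mathcal X_v$ either by at most two earlier inequalities or by at most $w$ rows $j$ with $z_j=1$.

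PROPOSITION 1. *A procedure that proves $v^*<v$ in $T$ steps yields a certificate of length at most $2(n+N+2)T$.*

*Proof.* Represent $\alpha^\top x+\pi^\top z\le\pi_0$ by the vector $\alpha$. Take $\beta=\pi_0-\pi^\top z$ on its scope and $\beta=+\infty$ elsewhere. A merge step adds one entry.

By Farkas' lemma and Carathéodory's theorem, the output of an LP step is implied by a nonnegative combination of at most $n+N+1$ members of its system. List the members that are not yet listed, then the partial sums, then the output. A base inequality follows on $\mathcal X_v$ from at most $w$ rows with $z_j=1$, since the big-M constraints with $z_j=0$ hold on $\mathcal X_v$. An inequality in $z$ alone needs no premise. Every other entry follows from at most two earlier ones. □

### 2.3. Main Result

THEOREM 1. *Fix $\varepsilon\in(0,1/2)$ and $\nu>1$. Let $c=\mathbf e$ and $n\log^{50}n\le N\le n^\nu$, and let the scenarios be independent. With probability tending to one as $n\to\infty$, the following hold for all valid coefficients $M_j$ and all group sizes $w\le n/\log^{29}n$.*

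*(a) (Centered model.) Let $\xi^j\sim\mathcal N(0,I)$, $\mathcal X=[-1,1]^n$, $b=1$ and $\theta=0$. Then $v^*\le C\sqrt n$, but every LP-based procedure with target $v\le n/\log^{17}n$ needs at least $\exp(n/\log^{53}n)$ steps.*

*(b) (Continuous knapsack.) Let $\xi^j\sim\mathcal N(\mathbf e,I)$, $\mathcal X=[0,1]^n$ and $b=n/2$, and fix $\theta\ge0$. Then every LP-based procedure with target $v\le v^*+\sqrt n/\log^{25}n$ needs at least $\exp(n/\log^{53}n)$ steps.*

*Proof.* Appendix A.2 derives this from Theorem 2 below. □

We make two remarks on Theorem 1.

(i) In (a), the box alone gives $v^*\le n$. A procedure with $\exp(n^{0.99})$ steps improves this trivial bound by at most a polylogarithmic factor. The proof also applies to any larger domain, including $\mathbb R^n$, which gives the zero-mean Gaussian model of Proposition 8 in Jiang and Xie (2023).

(ii) For $N=\lceil n\log^{50}n\rceil$, the bound is $\exp(N^{1-o(1)})$ in the number of binary variables.

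## 3. A Deterministic Criterion

THEOREM 2. *Fix $p\in(0,1/2]$ and let $N$ be sufficiently large. Let $\ell^{54}\le d\le N$, and put*
$$w=\lfloor d/\ell^{28}\rfloor,\qquad\delta=\ell^{-13},\qquad\tau=\ell^{-11}.$$
*Suppose that affine functions $\eta_j(u)=a_j^\top u+r_j$ on $\mathbb R^d$, $j\in[N]$, satisfy the following conditions.*

*(A1) Every $\lambda\in\mathbb R^N$ with at most $4w$ nonzero entries satisfies*
$$(1-\delta)\|\lambda\|^2\le\Big\|\sum_j\lambda_ja_j\Big\|^2\le(1+\delta)\|\lambda\|^2.$$

*(A2) There is an open convex set $K_0\subseteq\{u:|a_j^\top u|<\ell,\ \forall j\}$ with $\gamma(K_0)\ge1-\ell^{-9}$, and an affine map $x(\cdot)$ with $x(K_0)\subseteq\mathcal X_v$. Moreover, $x(u)$ satisfies row $j$ whenever $u\in K_0$ and $\eta_j(u)\le0$.*

*(A3) $|\{j:r_j>\tau\}|+2p\,|\{j:-12\tau\le r_j\le\tau\}|\le\lfloor N\varepsilon\rfloor$.*

*Then every certificate with group size at most $w$ has length greater than $\exp(d/\ell^{52})$.*

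Informally, $x(0)$ attains the target and is nearly feasible, and many directions around it are unconstrained by $\mathcal X$.

### 3.1. Setup

Through Section 5 we assume (A1)–(A3) and put
$$t=\ell^{-2},\qquad h=w\ell^{-9},\qquad s=\ell^{-12}.$$
Note that $w\ge\ell^{26}-1$. Let
$$\mathcal J=\{j:-\ell\le r_j\le\tau\},\qquad\mathcal J_0=\{j:-12\tau\le r_j\le\tau\},$$
and for $J\subseteq\mathcal J$ let $P_J=\{u:\eta_j(u)\le0,\ \forall j\in J\}$. If $r_j<-\ell$, then $\eta_j<0$ throughout $K_0$.

Let $D$ be a random set of dropped scenarios. It consists of every $j$ with $r_j>\tau$, together with each $j\in\mathcal J_0$ independently with probability $p$. By (A3) and Markov's inequality, $|D|\le\lfloor N\varepsilon\rfloor$ with probability at least $1/2$.

For $|S|\le2w$, let $V_S=\operatorname{span}\{a_j:j\in S\}$. By (A1), the Gram matrix of any $3w$ of the $a_j$ is within $\delta$ of the identity in operator norm. Hence

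$$\sum_{j\in Y}(a_j^\top y)^2\le4\delta^2\sum_{j\in S}(a_j^\top y)^2\qquad\text{for }y\in V_S,\ Y\cap S=\emptyset,\ |Y|\le w.\tag{2}$$

We use the Prékopa–Leindler inequality in two forms (Prékopa 1973). For convex $A,B$ and $\kappa\in[0,1]$,
$$\gamma((1-\kappa)A+\kappa B)\ge\gamma(A)^{1-\kappa}\gamma(B)^\kappa.$$
Also, the Gaussian measure of parallel sections of a convex set is a log-concave function of their position.

### 3.2. A Hitting Lemma

The next lemma concerns sparse combinations of rows that are almost nonnegative on a large convex set. It implies that a few fixed indices, together with a random set, meet the supports of all of them.

LEMMA 1. *Let $S\subseteq\mathcal J$ with $|S|\le2w$, and let $y\in V_S$ satisfy $|a_j^\top y|\le\ell$ for $j\in S$. Let $Q$ be open and convex in $V_S^\perp$, with $\gamma(Q)\ge e^{-h'}$ for some $h'\le h$. Let $\Lambda$ be a finite set of probability vectors, each supported on at most $2w$ indices of $\mathcal J\setminus S$, with $\lambda^\top\eta\ge-t$ on $y+Q$.*

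*Then there is $E\subseteq\mathcal J\setminus S$ with $|E|\le|S|/\ell^2+20\ell^8h'$ such that, for any independent Bernoulli variables $\chi_j$,*
$$\mathbb E\Big[\max_{\lambda\in\Lambda'\cup\{0\}}\lambda^\top(\mathbb E\chi-\chi)\Big]\le C/\ell,\qquad\Lambda'=\{\lambda\in\Lambda:\operatorname{supp}\lambda\cap E=\emptyset\}.$$

*Proof.* See Appendix A.1. □

## 4. Reducing the Number of Scenarios behind an Inequality

Combining two inequalities can double the number of rows needed to justify them. The following proposition removes one row at a small cost.

PROPOSITION 2. *Let $K\subseteq K_0$ be open and convex, let $\alpha\in\mathbb R^d$, and let $\mathcal G$ be a family of outcomes of $D$. Suppose each $D\in\mathcal G$ has a number $\beta(D)$ and a set $J(D)\subseteq\mathcal J\setminus D$ with $w<|J(D)|\le2w$. Suppose also that $J(D)$ is inclusion-minimal with the property that $\alpha^\top u\le\beta(D)$ on $K\cap P_{J(D)}$.*

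*Then there are an open convex $K'\subseteq K$ and a family $\mathcal G'\subseteq\mathcal G$ with*
$$\gamma(K\setminus K')\le\exp(-w\ell^{-23}/2),\qquad\mathbb P(\mathcal G\setminus\mathcal G')\le e^{-pw/4},$$
*such that each $D\in\mathcal G'$ has a proper subset $S(D)\subset J(D)$ with $\alpha^\top u\le\beta(D)$ on $K'\cap P_{S(D)}$.*

### 4.1. Choosing the Scenario to Remove

The set $F(D)=\{u\in K:\alpha^\top u>\beta(D)\}$ is nonempty, open and convex. By (A1), its image under $(\eta_j)_{j\in J(D)}$ is open, and this image misses the nonpositive orthant. Separation gives a nonzero $\lambda(D)\ge0$, supported in $J(D)$, with

$$\lambda(D)^\top\eta(u)>0\qquad\text{for all }u\in F(D).\tag{3}$$

Minimality forces $\operatorname{supp}\lambda(D)=J(D)$. Scale $\lambda(D)$ so that its smallest entry on $J(D)$ equals $1$. Let $j(D)$ be an index attaining this value, and put $S(D)=J(D)\setminus\{j(D)\}$. Choose $m>0$ with $m\|\lambda(D)\|_1\le1$ for all $D\in\mathcal G$.

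Writing $S=S(D)$, we call $D$

- *deep* if $\sum_{j\in S}r_j\le-\tau w$;
- *thin* if $\gamma\{\omega\in V_S^\perp:y+\omega\in F(D)\}<e^{-h}$ for every $y\in V_S$ with $\eta_j(y)\le m$ for all $j\in S$.

Let $\mathcal G'$ consist of the outcomes that are deep or thin. Proposition 2 follows from the next two lemmas.

### 4.2. The Remaining Outcomes Are Rare

LEMMA 2. $\mathbb P(\mathcal G\setminus\mathcal G')\le e^{-pw/4}$.

*Proof.* Split $\mathcal G\setminus\mathcal G'$ into at most $Nw$ classes according to $j_0=j(D)$ and $k=|J(D)|$. Within one class, choose one representative for each distinct set $J(D)$. We bound the number of representatives.

**Step 1.** Let $q=\lceil(\ell+2)/t\rceil$. Call a representative $D'$ a *rival* of $D$ if $\beta(D')\le\beta(D)$ and $|J(D')\setminus J(D)|\ge q$.

Since $D$ is not thin, $F(D)$ has a section $y+Q$ with $\gamma(Q)\ge e^{-h}$ on which $\eta_j\le m$ for $j\in S(D)$. For a rival $D'$ we have $F(D)\subseteq F(D')$. So (3) gives, on $y+Q$,
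$$0<\lambda(D')^\top\eta\le1+(\ell+1)+\sum_{j\notin J(D)}\lambda_j(D')\eta_j.$$
The first term bounds the contribution of $S(D)$. The second bounds that of $j_0$, whose coefficient is $1$.

The coefficients in the last sum total at least $q$. Normalizing them gives a probability vector $\lambda$, with support $J(D')\setminus J(D)$, such that $\lambda^\top\eta\ge-t$ on $y+Q$. Apply Lemma 1 to these vectors. It gives a set $E$ with $|E|\le21w/\ell$. No vector uses $j_0$, so we may take $E$ disjoint from $J(D)$.

**Step 2.** Let $R$ contain each index of $\mathcal J$ independently with probability $p/4$. Let $\mathcal A_D$ be the event that $R$ misses $J(D)$ and meets $J(D')$ for every rival $D'$. It holds whenever

- $R\cap J(D)=\emptyset$,
- $R\supseteq E$, and
- $R$ meets the support of every vector in $\Lambda'$.

These three events involve disjoint indices, so they are independent. If the third fails, the maximum in Lemma 1, with $\chi$ the indicator of $R$, is at least $p/4$. So the third has probability at least $1/2$, and
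$$\mathbb P(\mathcal A_D)\ge\tfrac12(1-p/4)^k(p/4)^{21w/\ell}\ge\exp(-pk/3-o(w)).$$

Fix $R$. Among the representatives whose event holds, let $D$ have the largest $\beta(D)$. Any other such $D'$ has $R\cap J(D')=\emptyset$, so it is not a rival of $D$. Thus $J(D')$ arises from $J(D)$ by exchanging fewer than $q$ indices. At most $(N+1)^{2q}=e^{o(w)}$ events therefore hold at once, and the class has at most $\exp(pk/3+o(w))$ representatives.

**Step 3.** Suppose that $n_-$ indices of $S(D)$ have $r_j<-12\tau$. Since $D$ is not deep, $-\tau w<-12\tau n_-+2\tau w$, so $n_-<w/4$. Hence $J(D)$ has at least $2k/3$ indices in $\mathcal J_0$. A random outcome avoids this set with probability at most $e^{-2pk/3}$.

Every outcome in the class avoids the set of some representative. Summing over representatives and classes gives at most $Nw\exp(-pw/3+o(w))\le e^{-pw/4}$. □

### 4.3. Cutting the Convex Set

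We add one cut for each $D\in\mathcal G'$. There are too many cuts for a union bound, so we choose them jointly.

LEMMA 3. *There are vectors $\mu_D\ge0$ supported in $S(D)$, for $D\in\mathcal G'$, such that*
$$\gamma\big\{u\in K:\ \alpha^\top u-\mu_D^\top\eta(u)>\beta(D)\text{ for some }D\in\mathcal G'\big\}\le\exp(-s\tau w/2).$$

To obtain Proposition 2, let $K'$ be the interior of the set of points of $K$ that satisfy all these cuts. On $P_{S(D)}$ we have $\mu_D^\top\eta\le0$, and $s\tau=\ell^{-23}$.

*Proof.* We split the proof into four steps.

**Step 1. A variational choice.** Fix $\rho>0$ with $\sqrt\rho\le m$ and $|\mathcal G|\sqrt\rho\le e^{-w}$. Choose distinct numbers $\beta_D\in(\beta(D),\beta(D)+1)$ and put
$$g_D(u)=\alpha^\top u-\mu_D^\top\eta(u)-\beta_D.$$
By (A1), no two $g_D$ coincide, whatever the multipliers. By excluding one value of each $\beta_D$, we also ensure that no $g_D$ vanishes identically. Ties therefore have measure zero, and
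$$\Psi(\mu)=\int_K\max\Big\{0,\max_{D\in\mathcal G'}g_D(u)\Big\}\,d\gamma(u)+\rho\sum_{D,j}\mu_{D,j}$$
is differentiable. Let $\mu$ minimize $\Psi$ over nonnegative multipliers with the prescribed supports. A minimizer exists because $\rho>0$.

The cells
$$C_D=\{u\in K:\ g_D(u)>0,\ g_D(u)>g_{D'}(u)\ \forall D'\ne D\}$$
are open, convex and disjoint. We bound their total measure. Cells of measure at most $\sqrt\rho$ contribute at most $e^{-w}$.

Fix any other cell $C_D$ and write $S=S(D)$. Let $\bar u=\bar y+\bar\omega\in V_S\oplus V_S^\perp$ be its Gaussian barycenter. The optimality conditions give
$$\eta_j(\bar u)\le\rho/\gamma(C_D)\le m\qquad(j\in S),$$
with equality in the first inequality when $\mu_{D,j}>0$. In particular, $\mu_D^\top\eta(\bar u)\ge0$. So the section of $C_D$ through $\bar u$ parallel to $V_S^\perp$ lies in $F(D)$. For $y\in V_S$, define
$$Q_y=\{\omega\in V_S^\perp:y+\omega\in C_D\},\qquad\varphi(y)=\gamma(Q_y).$$
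If $D$ is thin, then $\varphi(\bar y)<e^{-h}$.

**Step 2. The position of the barycenter.** Since $\bar u\in F(D)$, inequality (3) gives
$$\sum_{j\in S}\lambda_j(D)\,(m-\eta_j(\bar u))\le\ell+2.$$
Here $\lambda_j(D)\ge1$ and $m-\eta_j(\bar u)\ge0$. Hence $\sum_{j\in S}\eta_j(\bar u)\ge-(\ell+2)$.

Let $f\in V_S$ solve $a_j^\top f=1$ for all $j\in S$. Then $\|f\|^2\le4w$. The inverse Gram matrix of $S$ is within $2\delta$ of the identity, and $|a_j^\top\bar y|\le\ell$ for $j\in S$. Therefore

$$f^\top\bar y\ \ge\ \sum_{j\in S}a_j^\top\bar y-4\delta\ell w\ \ge\ -\sum_{j\in S}r_j-o(\tau w).\tag{4}$$

**Step 3. Enlarged cells with small overlap.** Let $C_D'$ be the set of $u'\in\mathbb R^d$ with the following property. For some $Y\subseteq\mathcal J\setminus S$ with $|Y|\le40\delta^2w$, the outcome $D$ is the unique minimizer of
$$\mu_{D'}^\top(\eta(u')+s\mathbf e)+\beta_{D'}$$
among the $D'\in\mathcal G'$ with $S(D')\cap Y=\emptyset$. Given $u'$, each $Y$ selects at most one outcome. Hence

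$$\sum_D\gamma(C_D')\le(N+1)^{40\delta^2w}=e^{o(s\tau w)}.\tag{5}$$

Let $W=\{\omega\in V_S^\perp:|a_j^\top\omega|\le\ell,\ \forall j\}$. A union bound gives $\gamma(W)\ge1/2$. Put $\kappa=s/(6\ell)$. We claim that whenever $Q_y\neq\emptyset$,

$$y-sf+(1-\kappa)Q_y+\kappa W\subseteq C_D'.\tag{6}$$

Take $Y=\{j\in\mathcal J\setminus S:|a_j^\top y|>\ell\text{ or }|a_j^\top f|>1/2\}$. By (2), $|Y|\le8\delta^2w+32\delta^2w$. For $\omega\in Q_y$ and $\omega'\in W$, put
$$u=y+\omega,\qquad u'=y-sf+(1-\kappa)\omega+\kappa\omega'.$$
For $j\in S$ we have $\eta_j(u')+s=\eta_j(u)$. For $j\in\mathcal J\setminus(S\cup Y)$ we have $|a_j^\top\omega|\le2\ell$, and so
$$\eta_j(u')+s-\eta_j(u)\ge s/2-3\kappa\ell=0.$$
Passing from $\eta(u)$ to $\eta(u')+s\mathbf e$ thus keeps the value of $D$ and does not lower the value of any eligible $D'$. Since $D$ is the unique minimizer of $\mu_{D'}^\top\eta(u)+\beta_{D'}$, claim (6) follows.

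**Step 4. Comparing measures.** By (6) and the Prékopa–Leindler inequality,
$$\gamma(C_D')\ge\frac12\int_{V_S}\varphi(y)^{1-\kappa}\exp\big(sf^\top y-s^2\|f\|^2/2\big)\,d\gamma(y).$$
The probability measure $\varphi\,d\gamma/\gamma(C_D)$ has mean $\bar y$, and $\varphi^{-\kappa}e^{sf^\top y}$ is convex where $\varphi>0$. Jensen's inequality and (4) give
$$\log\frac{\gamma(C_D')}{\gamma(C_D)}\ge\kappa\log\frac1{\varphi(\bar y)}-s\sum_{j\in S}r_j-o(s\tau w).$$

If $D$ is deep, the right side is at least $(1-o(1))s\tau w$. If $D$ is thin, the first term is at least $\kappa h=s\tau w\ell/6$ and the second is at least $-2s\tau w$, so the same bound holds. With (5), we obtain
$$\sum_D\gamma(C_D)\le e^{-w}+e^{-(1-o(1))s\tau w}\le e^{-s\tau w/2}.$$

Finally, let $\beta_D\downarrow\beta(D)$. The minimizers stay bounded, since $\rho\sum\mu_{D,j}\le\Psi(0)$. Pass to a convergent subsequence. Fatou's lemma preserves the bound for the set of strict violations. □

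## 5. Proof of Theorem 2

Suppose that a certificate has length $L\le\exp(d/\ell^{52})$. For each outcome with $|D|\le\lfloor N\varepsilon\rfloor$, take $z$ to be the indicator of $[N]\setminus D$. Substitute $x=x(u)$ in the certificate. Each line becomes a linear inequality in $u$ whose coefficient vector does not depend on $D$.

**Step 1. Processing the lines.** Start with $K=K_0$ and with $\mathcal G$ the family of all these outcomes. We process the lines in order and maintain the following invariant:

> For each $D\in\mathcal G$, every processed line holds on $K\cap P_J$ for some $J\subseteq\mathcal J\setminus D$ with $|J|\le w$.

By Definition 2 and (A2), the next line has this property with $|J|\le2w$. Apply Proposition 2 to the outcomes whose smallest such $J$ has more than $w$ elements. Replace $K$ by $K'$, discard the outcomes lost there, and repeat. At most $w$ rounds restore the invariant.

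There are at most $Lw$ rounds in all. They remove Gaussian measure at most $Lw\exp(-w\ell^{-23}/2)\le1/N$, and outcomes of total probability at most $1/N$. At the end,
$$\gamma(K)\ge1-2\ell^{-9},\qquad\mathbb P(\mathcal G)\ge1/3.$$

**Step 2. The last line.** The last line is false everywhere. So for each $D\in\mathcal G$, the set $K$ misses some $P_J$ with $J\subseteq\mathcal J\setminus D$ and $|J|\le w$. Separation gives a probability vector $\lambda(D)$ on $J$ with $\lambda(D)^\top\eta>0$ on $K$.

Since $\gamma(K)>1/2$, the Gaussian mean $\lambda(D)^\top r$ is positive. All $r_j$ on $\mathcal J$ are at most $\tau$, and those outside $\mathcal J_0$ are below $-12\tau$. Hence $\lambda(D)$ has mass at least $11/12$ on $\mathcal J_0$.

Apply Lemma 1 to these vectors, with $S=\emptyset$, $Q=K$ and $h'=3\ell^{-9}$. Then $|E|\le60/\ell<1$, so $E=\emptyset$. Let $\chi$ be the indicator of $D$. For $D\in\mathcal G$, the vector $\lambda(D)$ vanishes on $D$, so
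$$\lambda(D)^\top(\mathbb E\chi-\chi)\ge11p/12.$$
Lemma 1 now gives $11p/36\le C/\ell$, which is false for large $N$. □

## 6. Tightness of the Lower Bound

### 6.1. Variable Fixing Attains the Exponent

The next result recasts the classical enumeration of bases for LPs with few violated constraints (Matoušek 1995) as a sequence of optimality cuts.

PROPOSITION 3. *Let $\theta=0$, let $\mathcal X$ be a polytope, and let $v>v^*$. Probing for cuts $\sum_{j\in S}(1-z_j)\ge1$ with $|S|\le n+1$ proves $v^*<v$ within $2(N+1)^{n+1}$ steps.*

*Proof.* Let $x(S)$ be the lexicographically smallest point of $\mathcal X$ that satisfies $c^\top x\ge v$ and the rows in $S$. Put $x(S)=\infty$ if there is none. Process the sets with $|S|\le n+1$ in decreasing order of $x(S)$. We show that setting $z_j=1$ on $S$ makes the LP infeasible, given the earlier cuts.

This is clear if $x(S)=\infty$. Otherwise $x(S)$ violates more than $\lfloor N\varepsilon\rfloor$ rows, because $v>v^*$. For each violated row $j$, we have $x(S\cup\{j\})>x(S)$. Helly's theorem gives $S'\subseteq S\cup\{j\}$ with $|S'|\le n+1$ and $x(S')=x(S\cup\{j\})$. Necessarily $j\in S'$, and the cut of $S'$ is already available. It forces $z_j\le0$. These bounds together contradict the cardinality constraint.

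Each set costs one LP step and one merge, and $S=\emptyset$ gives the final contradiction. □

For the regular programs in Theorem 1, and targets above $v^*$ in the stated ranges, the shortest procedure therefore has between $\exp(n/\log^{53}n)$ and $\exp(O(n\log n))$ steps.

### 6.2. Moments Avoid the Lower Bound

PROPOSITION 4. *In the centered model, let $\varepsilon\le1/10$, $N\ge n^{11}$ and $n$ be large. There is a polynomial-time test that the sample passes with probability tending to one, and every sample that passes has $v^*\le100\sqrt n$.*

*Proof.* Test whether the empirical mean of each monomial of degree at most four is within $n^{-3}$ of its Gaussian mean. By Chebyshev's inequality and a union bound, the test fails with probability $O(1/n)$.

Suppose it passes. For a unit vector $u$, let $Y=u^\top\xi$ under the empirical distribution. The first four moments of $Y$ are within $1/n$ of $0,1,0,3$. By Hölder's inequality, $\mathbb E|Y|\ge3^{-1/2}-o(1)$, so $\mathbb E[Y_+]\ge0.288$. Also,
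$$\mathbb E[Y_+]\le0.01+(\mathbb EY^4)^{1/4}\,\mathbb P(Y>0.01)^{3/4}.$$
Thus $\mathbb P(Y>0.01)>0.12$. Every $x$ with $\|x\|\ge100$ is therefore infeasible, and $v^*\le100\sqrt n$. □

## 7. Conclusion

On two Gaussian models, no LP-based combination of variable fixing, coefficient strengthening, cutting planes and branching on scenario variables avoids a nearly exponential dependence on the dimension. For regular programs, probing alone matches this exponent up to logarithmic factors. Faster certification in these models must use reasoning outside Definition 1, and Proposition 4 gives one example that works for coarse bounds. We leave open whether the lower bound extends to branching on continuous variables and to Wasserstein ambiguity sets of finite type.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

We use Theorem 1.5 and Corollary 1.6 of Bizeul and Klartag (2025) in the following form. Let $X_0$ be an isotropic log-concave vector in $\mathbb R^k$ with $k\ge2$, and let $G$ be standard Gaussian. Then every convex, positively homogeneous $\psi:\mathbb R^k\to[0,\infty)$ satisfies

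$$\mathbb E\psi(G)\le C\log k\cdot\mathbb E\psi(X_0).\tag{7}$$

**Step 1. The set $E$.** Let $X$ be a standard Gaussian vector of $V_S^\perp$ conditioned on $Q$, with mean $\bar\omega$ and covariance $\Sigma$. Let $\Pi$ be the projection onto $V_S^\perp$. Conditioning a Gaussian on a convex set does not increase its covariance (Brascamp and Lieb 1976), so $\Sigma\preceq\Pi$.

The relative entropy of $X$ with respect to $\gamma$ is $-\log\gamma(Q)\le h'$. It is at least that of the Gaussian with the same mean and covariance. Since $\sigma-1-\log\sigma\ge(1-\sigma)^2/2$ on $(0,1]$,
$$\tfrac12\|\bar\omega\|^2+\tfrac14\|\Pi-\Sigma\|_F^2\le h'.$$

Let $E$ consist of the $j\in\mathcal J\setminus S$ that satisfy at least one of
$$a_j^\top y>t,\qquad a_j^\top\bar\omega>t,\qquad a_j^\top(\Pi-\Sigma)a_j>t^2.$$
Let $Y$ be any set of at most $w$ indices that all satisfy the same one of these conditions.

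- For the first condition, (2) gives $|Y|\le4\delta^2\ell^2|S|/t^2\le|S|/\ell^2$.
- For the second, (A1) gives $|Y|t^2\le2\|\bar\omega\|^2\le4h'$.
- For the third, (A1) gives $|Y|t^2\le\|\Pi-\Sigma\|_F\,\big\|\sum_{j\in Y}a_ja_j^\top\big\|_F\le4\sqrt{h'|Y|}$, so $|Y|\le16h'/t^4$.

Each bound is less than $w$, so it bounds the total number of indices satisfying that condition. Adding them gives the stated bound on $|E|$.

**Step 2. A Gaussian width bound.** Define
$$\psi(u)=\max_{\lambda\in\Lambda'\cup\{0\}}\Big(-\sum_j\lambda_ja_j^\top u\Big).$$
For $\lambda\in\Lambda'$, we have $\lambda^\top\eta(y+\bar\omega)\le2t+\tau$ and $\lambda^\top\eta(y+X)\ge-t$. Hence $\psi(X-\bar\omega)\le4t$. Let $G$ be standard Gaussian in $\mathbb R^d$. Applying (7) to $\psi\circ\Sigma^{1/2}$ on $V_S^\perp$ gives
$$\mathbb E\psi(\Sigma^{1/2}G)\le C\ell t.$$

For $j\in\mathcal J\setminus(S\cup E)$, inequality (2) gives $\|(I-\Pi)a_j\|\le4\delta$. So $a_j^\top(I-\Sigma)a_j\le2t^2$. The vectors $\lambda$ are probability vectors, so the standard bound on a maximum of $N$ Gaussians gives
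$$\mathbb E\psi((I-\Sigma)^{1/2}G)\le Ct\sqrt\ell.$$
Independent copies of $\Sigma^{1/2}G$ and $(I-\Sigma)^{1/2}G$ sum to a standard Gaussian, and $\psi$ is subadditive. Therefore $\mathbb E\psi(G)\le C/\ell$.

**Step 3. Passing to independent coordinates.** By (A1), any $\lambda,\lambda'\in\Lambda'\cup\{0\}$ satisfy
$$\|\lambda-\lambda'\|^2\le2\Big\|\sum_j(\lambda_j-\lambda_j')a_j\Big\|^2.$$
For a standard Gaussian $g\in\mathbb R^N$, the Sudakov–Fernique inequality gives $\mathbb E\max\lambda^\top g\le\sqrt2\,\mathbb E\psi(G)$. Symmetrization, the contraction principle and the comparison of random signs with Gaussians (Vershynin 2018) then give
$$\mathbb E\max\lambda^\top(\mathbb E\chi-\chi)\le\sqrt{\pi/2}\;\mathbb E\max\lambda^\top g\le C/\ell.\qquad\square$$

### A.2. Proof of Theorem 1

A certificate for one target is also a certificate for every larger target, since $\mathcal X_v$ shrinks. So it suffices to verify (A1)–(A3) for one target in each model. Theorem 2 and Proposition 1 then give the bound, because $d=n-1$ below and $\log n\le\ell\le\nu\log n$. All statements about the sample hold with probability tending to one.

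**Step 1. Common facts.** Identify $\mathbf e^\perp$ with $\mathbb R^d$, let $\Pi$ now denote the projection onto $\mathbf e^\perp$, and put $a_j=\Pi\xi^j/\sqrt d$. In both models the $a_j$ are independent $\mathcal N(0,I/d)$ vectors.

Condition (A1) fails with probability at most $2N^{4w}(C/\delta)^{4w}e^{-\delta^2d/C}$ (Baraniuk et al. 2008). This tends to zero because $\delta^2d\ge w\ell^2$. Take
$$K_0=\{u\in\mathbf e^\perp:\ |a_j^\top u|<\ell\ \forall j,\ \ \|u\|_\infty<\ell,\ \ \|u\|<2\sqrt d\}.$$
Gaussian tail bounds give $\gamma(K_0)\ge1-\ell^{-9}$.

The variables $G_j=\mathbf e^\top(\xi^j-\mathbb E\xi^j)/\sqrt n$ are independent standard normals. We may assume that $|G_j|\le\ell$ and $\|\Pi\xi^j\|_\infty\le\ell$ for all $j$.

Let $\bar q>0$ be the $(1-\varepsilon)$-quantile of the standard normal law. Uniformly over halfspaces, empirical and true probabilities differ by $O(\sqrt{n/N})=o(\ell^{-24})$, by the Vapnik–Chervonenkis bound (Vershynin 2018). Hence every feasible $x$ satisfies

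$$x^\top\mathbb E\xi^1+\big(\theta+\bar q-o(\ell^{-24})\big)\|x\|\le b.\tag{8}$$

**Step 2. The centered model.** Inequality (8) gives $v^*\le2\sqrt n/\bar q$. Let $v=n/\log^{17}n$, and put
$$x(u)=\frac vn\mathbf e+\frac u{\ell^3},\qquad\sigma=\frac{\sqrt d}{\ell^3},\qquad r_j=\frac{vG_j/\sqrt n-1}\sigma.$$
Then $x(u)^\top\xi^j-1=\sigma\eta_j(u)$ and $|r_j|\le\tau$. So (A3) holds with $p=\varepsilon/4$.

For $u\in K_0$, the point $x(u)$ lies in the box, has value $v$, and violates each row by at most $2\sqrt n/\ell^2$. It remains to compare this violation with $M_j$.

Let $x^j=\Pi\xi^j/(\ell\|\Pi\xi^j\|)\in\mathcal X$. For $i\ne j$, the variable $(x^j)^\top\xi^i$ is $\mathcal N(0,\ell^{-2})$. By a union bound, each $x^j$ satisfies all rows other than row $j$, so it is feasible. Validity gives
$$M_j\ge(x^j)^\top\xi^j-1\ge\sqrt n/(2\ell)-1\ge2\sqrt n/\ell^2.$$
This proves (A2).

**Step 3. The continuous knapsack.** Put
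$$\zeta=\ell^{-24},\qquad\bar x=\frac{n/2}{n+(\theta+\bar q-\zeta)\sqrt n},\qquad v=n\bar x,\qquad x(u)=\bar x\mathbf e+\frac u{\ell^{13}},\qquad\sigma=\frac{\sqrt d}{\ell^{13}}.$$
Inequality (8), together with $\|x\|\ge\mathbf e^\top x/\sqrt n$, gives
$$v-v^*\ge\zeta\sqrt n/3\ge\sqrt n/\log^{25}n.$$

For $u\in K_0$, the point $x(u)$ lies in $[0,1]^n$, has value $v$, and satisfies $\|x(u)\|\le\bar x\sqrt n+5\sqrt n\,\ell^{-26}$. Hence
$$\theta\|x(u)\|+x(u)^\top\xi^j-b\le\sigma\eta_j(u),\qquad\text{where}\quad\sigma r_j=\bar x\sqrt n\,(G_j-\bar q+\zeta)+5\theta\sqrt n\,\ell^{-26}.$$
Since $\bar x\to1/2$ and $\sigma\tau=\zeta\sqrt d$,
$$\frac{r_j}\tau=(1+o(1))\,\frac{G_j-\bar q+\zeta}{2\zeta}+o(1).$$
Thus $r_j>\tau$ implies $G_j>\bar q+0.9\zeta$. Likewise, $-12\tau\le r_j\le\tau$ implies $G_j\in[\bar q-26\zeta,\bar q+2\zeta]$.

Let $\phi$ be the normal density at $\bar q$. By Hoeffding's inequality, the two counts in (A3) are at most $N(\varepsilon-0.8\phi\zeta)$ and $29\phi\zeta N$. So (A3) holds with $p=1/100$.

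On $K_0$, each row is violated by $O(\ell\sqrt n)$. To bound $M_j$, take
$$x^j=\big(\tfrac12-n^{-1/4}\big)\mathbf e+\frac{\Pi\xi^j}{10\ell}\in[0,1]^n.$$
For $i\ne j$, independence gives $\theta\|x^j\|+(x^j)^\top\xi^i-b=-n^{3/4}+O(\ell\sqrt n)<0$. So $x^j$ is feasible. It violates row $j$ by at least $n/(20\ell)$, and validity gives $M_j\ge n/(20\ell)$. This proves (A2) and completes the proof. □
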